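# Matérn Kernels Saturate at the Monte Carlo Rate for Log-Uniform Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the kernel method of Batlle, Darcy, Hosseini and Owhadi can converge on their running example, the Darcy solution operator, when the kernel is Matérn of fixed smoothness $\nu<\infty$. The log-permeability is an infinite, absolutely summable expansion in orthogonal Lipschitz modes, one of them constant, with independent uniform coefficients. From $N$ independent noiseless samples, the best attainable root mean square error is $N^{-1/2+o(1)}$, whatever $\nu$ and however fast the modes decay. The lower bound concerns this single operator. It holds with high probability for every linear encoder, length scale, nugget and orthogonal output projection. These may depend on $N$, and the data may be used to select them from polynomially many candidates. An explicit diagonal preconditioner attains the rate. For $\nu>1/2$ and well separated centers, we prove a deterministic version in the uniform norm that allows arbitrary coefficients. For data-independent tuning, we also bound the expected mean error below by $N^{-1-o(1)}$ for every continuous operator that is non-polynomial in all finitely supported directions.

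## 1. Introduction

Batlle, Darcy, Hosseini and Owhadi [1] showed that kernel regression between linearly encoded inputs and outputs rivals neural operators on standard PDE benchmarks. Matérn kernels performed well in their experiments, and preconditioning the inputs generally improved the results. For a Matérn kernel and $n$ input measurements, however, their error bound decays no faster than $N^{-\nu/n}$. This leaves open whether an algebraic rate survives as $n\to\infty$, and how much of it a good mesh, preconditioner or length scale can buy.

We answer both questions for their running example. Sections 1.1–1.3 describe the problem, the example and the method. Section 1.4 states the main result, and Sections 1.5 and 1.6 list the contributions and relate them to earlier work.

### 1.1. The saturation problem

Let $\Omega$ be a bounded connected Lipschitz domain. Let $g_0,g_1,\dots$ be nonzero Lipschitz functions, orthogonal in $L^2(\Omega)$, and put $\rho_i=\|g_i\|_\infty$. Throughout, we assume
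$$
g_0\equiv\rho_0,\qquad \sum_{i\ge0}\rho_i<\infty. \tag{1.1}
$$
Cosine modes on the square, with any summable positive amplitudes, are an example. The inputs are
$$
u(x)=\sum_{i\ge0}x_ig_i,\qquad x\in\mathbb X:=[-1,1]^{\mathbb N_0},
$$
and $\mu$ is the uniform product measure on $\mathbb X$. We write $e_i$ for the coordinate vectors and $\partial_0$ for the derivative in $x_0$.

Given an operator $\mathcal G^\dagger$ with values in a separable Hilbert space $\mathcal V$, put $G(x)=\mathcal G^\dagger(u(x))$. The norms $\|\cdot\|_{L^r}$ are those of $L^r(\mathbb X,\mu;\mathcal V)$. Except in Section 3.2 and the greedy construction of Remark 4.3, the training points $x^1,\dots,x^N$ are independent with law $\mu$.

**Problem 1.** Find the supremum of the exponents $\alpha$ for which the Matérn method, tuned as well as possible for each $N$, approximates $G$ with error $O(N^{-\alpha})$.

### 1.2. Running example

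Fix $w\in L^2(\Omega)$ with $w\ne0$ almost everywhere. The Darcy operator maps $u$ to the solution $v\in H_0^1(\Omega)$ of
$$
-\operatorname{div}(e^u\nabla v)=w. \tag{1.2}
$$
We take $\mathcal V=H^1_0(\Omega)$ or $L^2(\Omega)$. Adding a constant to $u$ rescales $v$, so
$$
\partial_0G=-\rho_0G. \tag{1.3}
$$

### 1.3. The method and its tuning

The Matérn kernel with smoothness $\nu>0$ is $k(U-U')$, where
$$
k(U)=\int_0^\infty e^{-t|U|^2}m(t)\,dt,\qquad m(t)=\frac{t^{-\nu-1}e^{-1/(4t)}}{4^\nu\Gamma(\nu)}. \tag{1.4}
$$

An *encoder* is a bounded linear map $\phi:C(\overline\Omega)\to\mathbb R^n$, with any $n$, that does not vanish on all inputs. It absorbs the mesh, any PCA truncation, the preconditioner $L_Q$ of [1] and the length scale. We abbreviate $\phi(u(x))$ to $\phi(x)$ for any bounded sequence $x$. A *Matérn expansion* is a map
$$
F(x)=\sum_{j=1}^Nk(\phi(x)-U_j)\,c_j,\qquad U_j=\phi(x^j),\quad c_j\in\mathcal V. \tag{1.5}
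$$

In [1, Section 2], measuring an output and applying optimal recovery amounts to an orthogonal projection $B$ of $\mathcal V$. Let $\mathbf S=(k(U_i-U_j))_{ij}$. With a diagonal kernel and a nugget $\gamma\ge0$, the estimator $\bar G$ of [1] is the expansion (1.5) determined by
$$
(\mathbf S+\gamma I)c=\big(BG(x^j)\big)_{j\le N}. \tag{1.6}
$$
An invertible output preconditioner cancels from this formula. We call $(\phi,\gamma,B)$ a *configuration*, where $B$ is any orthogonal projection.

### 1.4. The exact exponent

**Theorem 1.1** (Condensed version of Theorems 3.3 and 4.2). *Let $G$ be the Darcy operator with inputs satisfying (1.1), and fix $\nu>0$. Then*
$$
\inf_{(\phi,\gamma,B)}\big(\mathbb E\|G-\bar G\|_{L^2}^2\big)^{1/2}=N^{-1/2+o(1)}.
$$
*For every fixed $A$, the lower bound persists if the data are used to choose among $N^A$ configurations listed in advance.*

For comparison, suppose that $\rho_i=O(i^{-\alpha})$ with $\alpha>1$. Sparse polynomial methods and suitably trained neural networks then attain the rate $N^{-(\alpha-1/2)+o(1)}$ from the same samples [2, 3]. The gap between the exponents can therefore be arbitrarily large.

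The obstruction is the symmetry (1.3). If $F$ approximates $G$, then so does $e^{-\rho_0s}F(\cdot-se_0)$. The kernel is stationary, so for $s>0$ this competitor has a smaller RKHS norm. In infinite dimensions the training points are far apart, and correcting $N$ residuals of size $\varepsilon$ costs only about $\sqrt N\varepsilon$ in norm. A minimum norm interpolant thus cannot have $\varepsilon\ll N^{-1/2}$. The work lies in making this argument uniform over encoders that degenerate with $N$.

### 1.5. Summary of contributions

1. **A lower bound for one operator and all configurations.** Theorem 3.3 holds for each configuration with probability at least $1-N^{-A}$. It needs no bound on the resolution, the length scale or the condition number of the preconditioner.
2. **A deterministic bound on cost versus accuracy.** For $\nu>1/2$, Theorem 3.4 bounds the uniform error of every Matérn expansion of the Darcy operator in terms of the number and relative separation of its centers.
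3. **A barrier without symmetry.** Theorem 3.5 shows that the expected mean error of every fixed configuration is at least $N^{-1-o(1)}$ if $G$ is continuous and non-polynomial in all finitely supported directions. This includes Burgers' equation.
4. **A matching upper bound.** Theorem 4.2 attains $N^{-1/2+o(1)}$ for Darcy flow under (1.1). It assumes no source condition. Unlike [1], it does not require the training inputs to lie in the range of the recovery map.

### 1.6. Review of relevant literature

**Kernel operator learning.** Kempf [4] refines the error analysis of [1] and studies how to allocate samples and resolution. Alberti et al. [5] prove rates for analytic operators of finitely many parameters. Shi, Yang and Zhou [6] obtain resolution-independent upper bounds under source conditions, and lower bounds for the encoding terms. Our lower bound persists when the encoding error is negligible.

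**Saturation and boundary effects.** The closest precedent is Johnson's theorem that boundary effects limit the $L^r$ approximation order of surface splines of order $m$ to $m+1/r$ [7]. Formally setting $m=\nu+n/2$ and letting $n\to\infty$ suggests the exponent $1/2$, but that theorem concerns a fixed dimension and kernel. Inverse and saturation theorems in fixed dimension appear in [8, 9]. Wenzel and Santin [10] characterize the rate for each fixed shape matrix, and show that its choice can matter through superconvergence. Long, Peng and Wu [11] prove saturation of noiseless ridge regression for fixed kernels on spheres and tori. Fasshauer, Hickernell and Woźniakowski [12] study dimension-free worst-case rates over Gaussian RKHS balls. In the present article the target is one prescribed PDE operator, and both the dimension and the metric vary freely with $N$.

**Borrowed tools.** Our translation identity is a discrete analogue of Rellich's identity [13], and the use of a second, independent sample is standard in learning theory. Eigenvalue bounds through Gaussian mixtures go back to Narcowich and Ward [14]. The leave-one-out identity and the resulting risk bound are known [15, 16], as is the Taylor description of Gaussian RKHSs [17].

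### 1.7. Outline of the article

Section 2 collects estimates that are uniform in the encoder. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 lists what remains open. The appendix proves the kernel estimates.

## 2. Matérn expansions under a linear encoder

Constants $C$ may depend on $G$, on $\nu$ and on auxiliary parameters that are fixed before $N$. They never depend on $N$, $n$ or the configuration. We always take $N$ sufficiently large in terms of the fixed parameters.

For $c\in\mathcal V^N$ write $|c|^2=\sum_j\|c_j\|^2$. Let $\mathcal H$ be the RKHS of maps $\mathbb R^n\to\mathcal V$ with kernel $k(U-U')I$. If $f=\sum_jk(\cdot-U_j)c_j$, then
$$
\langle f,f'\rangle_{\mathcal H}=\sum_j\langle c_j,f'(U_j)\rangle,\qquad \|f\|_{\mathcal H}^2=\langle c,\mathbf Sc\rangle .
$$
Fix an integer $p>2\nu+1$, and denote the $p$th forward difference by
$$
\Delta_bf(U)=\sum_{l=0}^p(-1)^{p-l}\binom pl f(U+lb).
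$$

### 2.1. Dimension-free kernel estimates

Let $k_T$ be the part of the integral (1.4) over $t\le T$.

**Lemma 2.1.** *Fix $\eta\in(0,1)$ and an integer $q>2\nu$.*

*(i) If at most $2N$ points are pairwise at distance at least $\delta\in(0,1]$, their kernel matrix is at least $\lambda I$, where $\lambda:=\delta^{2\nu}N^{-\eta}$.*

*(ii) For every vector $a$ and every $U\neq0$, we have $|\partial_a^qk(U)|\le C|a|^q|U|^{2\nu-q}$. Moreover, $|\partial_a^qk_T|\le C|a|^qT^{q/2-\nu}$ and $0\le k-k_T\le CT^{-\nu}$.*

*(iii) Every $f\in\mathcal H$ satisfies $\|\Delta_bf(U)\|^2\le C\min(1,|b|)^{2\nu}\|f\|_{\mathcal H}^2$. If $a\ne0$ and $a\perp b$, then also*
$$
\int_{\mathbb R}\|\Delta_bf(U+sa)\|^2ds\le C|a|^{-1}\min(1,|b|)^{2\nu+1}\|f\|_{\mathcal H}^2 .
$$

The proof is in Appendix A. Suppose that the centers are $\delta$-separated and that the entries of $(\mathbf S+\gamma I)c$ are bounded by $C$ for some $\gamma\ge0$. Then (i) gives $|c|\le C\sqrt N/\lambda$, and hence
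$$
\delta^{2\nu}\sum_j\|c_j\|\le CN^2. \tag{2.1}
$$

We also use the standard interpolation inequality for intermediate derivatives. For $r\in\{2,\infty\}$, an interval $I$ of length at least $\tau$, and $y\in C^q(I;\mathcal V)$,
$$
\tau\|y'\|_{L^r(I)}\le C_q\big(\|y\|_{L^r(I)}+\tau^q\|y^{(q)}\|_{L^r(I)}\big). \tag{2.2}
$$
It follows from the case of the unit interval by scaling and subdivision.

### 2.2. The scale of an encoder

Fix $D\ge3$, and put $E_D=\operatorname{span}(e_1,\dots,e_D)$ and $a=\phi(e_0)$. Choose a subspace $H\subset E_D$ of dimension $D-1$ with $\phi(H)\perp a$. Let $h$ minimize $|\phi(h)|$ over the unit sphere of $H$, and define
$$
\sigma=\min(1,|\phi(h)|),\qquad \delta=\sigma N^{-\eta}. \tag{2.3}
$$
For $y\in\mathbb X$, let
$$
\mathcal T(y)=\{x\in\mathbb X:\ |\phi(x+se_0+s'h-y)|\le\delta\ \text{ for some }s\in\mathbb R,\ |s'|\le1\}.
$$
Membership in $\mathcal T(y)$ does not depend on $x_0$.

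**Lemma 2.2.** *If $\sigma>0$, then $\mu(\mathcal T(y))\le CN^{-\eta(D-2)}$ for every $y$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $a^\perp$. Freeze the coordinates other than $x_1,\dots,x_D$, and slice the remaining space by translates of $H$. For $h'\in H$ we have $|\Pi\phi(h')|=|\phi(h')|\ge\sigma|h'|$. Within one slice, the set $Y=\{x:|\Pi\phi(x-y)|\le\delta\}$ therefore has diameter at most $2N^{-\eta}$. The slice of $\mathcal T(y)$ lies in $Y+[-1,1]h$, whose $(D-1)$-dimensional volume is at most $CN^{-\eta(D-2)}$. Integrate over the slices that meet the cube. ∎

### 2.3. Nondegeneracy of the target

The direction $h$ depends on the encoder, so we need a statement that is uniform in $h$. Put $\mathbb X_D=\{x\in\mathbb X:|x_i|\le\frac12\text{ for }1\le i\le D\}$. For a unit vector $h\in E_D$ and $0<s\le1/(2p)$, translation invariance of Lebesgue measure gives
$$
\|\Delta_{sh}R\|_{L^r(\mathbb X_D)}\le2^p\|R\|_{L^r}. \tag{2.4}
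$$

**Lemma 2.3.** *Let $G$ be continuous and $J\ge0$. Consider the pairs $(h,P)$ in which $h\in E_D$ is a unit vector and $P$ is an orthogonal projection of $\mathcal V$ with $\dim\ker P\le J$. Suppose that none of the curves $t\mapsto PG(th)$, $|t|\le\frac12$, is a polynomial. Then there is $\kappa>0$ such that each pair admits an $s\in(0,1/(2p)]$ with*
$$
\|P\Delta_{sh}G\|_{L^2(\mathbb X_D)}\ge\kappa .
$$

*Proof.* The positive operator
$$
A_h=\int_0^{1/(2p)}\!\!\int_{\mathbb X_D}\Delta_{sh}G\otimes\Delta_{sh}G\,d\mu\,ds
$$
depends continuously on $h$ in trace norm. The minimum of $\operatorname{tr}(PA_h)$ over $P$ is attained, and equals the sum of all but the $J$ largest eigenvalues. It is thus continuous in $h$.

If this minimum vanished, then by continuity $P\Delta_{sh}G=0$ on $\mathbb X_D$ for all $s\le1/(2p)$. A continuous curve whose $p$th differences vanish for all small steps is a polynomial, as one sees by mollifying it. This contradicts the hypothesis. Compactness of the unit sphere of $E_D$ completes the proof. ∎

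### 2.4. Trimmed sums and leave-one-out residuals

**Lemma 2.4.** *Let $W_1,\dots,W_N\ge0$ be independent with means at most $\omega$. Let $\Sigma$ be their sum after the $J$ largest terms are removed. Then $\mathbb P(\Sigma>N^{1+\eta}\omega)\le N^{-\eta J}$.*

*Proof.* Sum $W_{j_1}\cdots W_{j_J}$ over ordered tuples of distinct indices. Summing over one index at a time shows that the result is at least $\Sigma^J$. Its expectation is at most $(N\omega)^J$. Apply Markov's inequality. ∎

Next, let $M=\mathbf S+\gamma I$ and $Mc=y$. Let $c^{(j)}$ be the coefficient vector computed without the $j$th point and extended by zero, and let $F^{(j)}$ be its expansion. Put $r_j=y_j-F^{(j)}(x^j)$. The only nonzero entry of $M(c-c^{(j)})$ is $r_j$, in position $j$. Consequently,
$$
c_j=(M^{-1})_{jj}\,r_j,\qquad \big\langle c-c^{(j)},M(c-c^{(j)})\big\rangle=(M^{-1})_{jj}\|r_j\|^2 . \tag{2.5}
$$

## 3. Lower bounds

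**Condition 3.1.** Assume the following.

1. $G:\mathbb X\to\mathcal V$ is continuous for the product topology.
2. $G$ satisfies (1.3), and $G(0)\ne0$.
3. For every finitely supported unit vector $h$ with $h_0=0$, the curve $G(th)$, $|t|\le\frac12$, spans an infinite-dimensional space.

**Proposition 3.2.** *The Darcy operator satisfies Condition 3.1. This holds for $\mathcal V=H_0^1(\Omega)$, for $\mathcal V=L^2(\Omega)$, and for any other Hilbert space $\mathcal V\subset L^2(\Omega)$ into which $G$ is continuous.*

*Proof.* The first two properties follow from (1.1), the Lax–Milgram theorem and (1.3).

For the third, $g=u(h)$ is Lipschitz, nonzero and orthogonal to constants. Its range is therefore a nondegenerate interval. The functions $v_t=G(th)$ satisfy
$$
-\operatorname{div}\nabla v_t-t\nabla g\cdot\nabla v_t=e^{-tg}w\qquad\text{in }H^{-1}(\Omega).
$$
If the $v_t$ spanned a finite-dimensional space, so would the right-hand sides. But these are linearly independent, because $w\neq0$ almost everywhere and exponentials are linearly independent on an interval. ∎

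### 3.1. The Monte Carlo barrier

**Theorem 3.3.** *Assume Condition 3.1, and fix $\nu>0$, $\theta\in(0,\frac12)$ and $A>0$. There is $N_0$ such that, for all $N\ge N_0$ and every configuration, each of the following holds with probability at least $1-N^{-A}$.*

*(a) The estimator (1.6) satisfies $\|G-\bar G\|_{L^2}\ge N^{-1/2-\theta}$.*

*(b) Every expansion (1.5), whatever its coefficients, satisfies*
$$
\|G-F\|_{L^2}+\Big(\frac1N\sum_j\|G(x^j)-F(x^j)\|^2\Big)^{1/2}\ge N^{-1/2-\theta}.
$$

*Proof.* We treat both statements together. Set
$$
\varepsilon=N^{-1/2-\theta},\qquad\eta=\frac{\theta}{2\nu+5}.
$$
Choose integers $D$, $J$ and $q>2\nu$ with
$$
\eta(D-2)>2A+2,\qquad \eta J>2A,\qquad \eta(q-1)\ge3.
$$
By Condition 3.1, Lemma 2.3 applies with $2J$ in place of $J$. Let $\kappa$ be its constant, and take $a,h,\sigma,\delta$ from Section 2.2.

If $\sigma=0$, every expansion is constant along $h$. Then (2.4) bounds its error below by $2^{-p}\kappa$, and we are done. Assume $\sigma>0$, and put
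$$
\lambda=\delta^{2\nu}N^{-\eta},\qquad\ell=\max(1,|a|/\delta).
$$

Let $\mathcal B$ be the set of samples $X=(x^j)_j$ for which the statement fails. For $X\in\mathcal B$, let $F$ be an expansion witnessing the failure, and put $R=G-F$. In case (b), the witness can be chosen measurably from a countable dense set of coefficients. We will show that two independent samples almost never both belong to $\mathcal B$.

*Step 1: the derivative of the residual.* Suppose that $X\in\mathcal B$ has $\delta$-separated encoded points. Then (2.1) holds. In case (a) this follows from (1.6), and in case (b) from $|\mathbf Sc|\le C\sqrt N$, which again gives $|c|\le C\sqrt N/\lambda$.

The set $\mathbb X_X=\mathbb X\setminus\bigcup_j\mathcal T(x^j)$ is a union of full segments in the direction $e_0$. On this set, Lemma 2.1(ii) and (1.3) give $\|\partial_0^qR\|\le CN^2\ell^q$. Apply (2.2) on each segment with $\tau=N^{-\eta}/\ell$, and integrate over the remaining coordinates. This gives
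$$
\|\partial_0R\|_{L^2(\mathbb X_X)}\le C\ell\big(N^\eta\varepsilon+N^{2-\eta(q-1)}\big)\le C\ell N^\eta\varepsilon .
$$
Hence the function
$$
W_X=\mathbf 1_{\mathbb X_X}\big(\|R\|^2+\ell^{-2}\|\partial_0R\|^2\big)
$$
has integral at most $CN^{2\eta}\varepsilon^2$. For all other samples, set $W_X=0$.

*Step 2: a second sample.* Let $\tilde X$ be an independent copy of $X$, and mark its associated objects with a tilde. Put $\Theta^2=N^{1+3\eta}\varepsilon^2$. Let $\mathcal E$ be the event that both of the following hold.

- None of the $2N$ points belongs to the set $\mathcal T$ of another.
- Each of the sums $\sum_jW_{\tilde X}(x^j)$ and $\sum_jW_X(\tilde x^j)$ is at most $C\Theta^2$ after its $J$ largest terms are removed.

By Lemma 2.2, and by Lemma 2.4 applied conditionally on each sample,
$$
\mathbb P(\mathcal E^c)\le CN^{2-\eta(D-2)}+2N^{-\eta J}\le N^{-2A}.
$$
It suffices to show that on $\mathcal E$ the two samples cannot both lie in $\mathcal B$, since then $\mathbb P(\mathcal B)^2\le N^{-2A}$. Suppose that they do.

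*Step 3: removing the exceptional points.* Let $Z\subset\mathcal V$ be spanned by the coefficients $c_j$ and $\tilde c_j$ of the points $x^j$ and $\tilde x^j$ whose terms were removed. Then $\dim Z\le2J$. Let $P$ be the orthogonal projection onto $Z^\perp$, and define
$$
z_j=Pc_j,\qquad \tilde z_j=P\tilde c_j,\qquad f=\sum_jk(\cdot-U_j)z_j,\qquad\tilde f=\sum_jk(\cdot-\tilde U_j)\tilde z_j .
$$
Thus $f\circ\phi=PF$ and $\tilde f\circ\phi=P\tilde F$. Put $\zeta^2=|z|^2+|\tilde z|^2$. The removed points now have zero coefficients, so Cauchy–Schwarz gives
$$
\sum_j\|z_j\|\big(\|\tilde R(x^j)\|+\ell^{-1}\|\partial_0\tilde R(x^j)\|\big)\le C\Theta\zeta. \tag{3.1}
$$
We also have
$$
-\sum_j\langle z_j,R(x^j)\rangle\le\Theta\zeta. \tag{3.2}
$$
In case (b), this follows from the bound on the training error. In case (a), $R(x^j)=(I-B)G(x^j)+\gamma c_j$. All the coefficients lie in the range of $B$, and hence so do the $z_j$. Therefore $\langle z_j,R(x^j)\rangle=\gamma\|z_j\|^2\ge0$. Both (3.1) and (3.2) also hold with the samples exchanged.

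*Step 4: the two expansions are close in $\mathcal H$.* By the reproducing property, (3.1) and (3.2),
$$
\|f-\tilde f\|_{\mathcal H}^2=\sum_j\langle z_j,(\tilde R-R)(x^j)\rangle+\sum_j\langle\tilde z_j,(R-\tilde R)(\tilde x^j)\rangle\le C\Theta\zeta .
$$
The $2N$ centers are $\delta$-separated, so the left side is at least $\lambda\zeta^2$. It follows that
$$
\zeta\le C\Theta/\lambda,\qquad\|f-\tilde f\|_{\mathcal H}^2\le C\Theta^2/\lambda. \tag{3.3}
$$

*Step 5: they are also nearly orthogonal.* The kernel is smooth away from the origin and its gradient is odd. Hence
$$
\sum_j\langle z_j,\partial_0\tilde F(x^j)\rangle+\sum_i\langle\tilde z_i,\partial_0F(\tilde x^i)\rangle
=\sum_{i,j}\langle z_j,\tilde z_i\rangle\,a\cdot\big[\nabla k(U_j-\tilde U_i)+\nabla k(\tilde U_i-U_j)\big]=0 .
$$
By (1.3), $(\rho_0+\partial_0)F=-(\rho_0+\partial_0)R$, and likewise for $\tilde F$. Therefore
$$
2\rho_0\langle f,\tilde f\rangle_{\mathcal H}=-\sum_j\langle z_j,(\rho_0+\partial_0)\tilde R(x^j)\rangle-\sum_j\langle\tilde z_j,(\rho_0+\partial_0)R(\tilde x^j)\rangle\le C\ell\Theta\zeta .
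$$
Together with (3.3), this yields
$$
\|f\|_{\mathcal H}^2\le\|f-\tilde f\|_{\mathcal H}^2+2\langle f,\tilde f\rangle_{\mathcal H}\le C\ell\Theta^2/\lambda. \tag{3.4}
$$

*Step 6: this norm is too small.* By Lemma 2.3 and (2.4), some $s\le1/(2p)$ satisfies
$$
\|P\Delta_{sh}F\|_{L^2(\mathbb X_D)}\ge\kappa-2^p\varepsilon\ge\kappa/2.
$$
Here $P\Delta_{sh}F=(\Delta_bf)\circ\phi$, where $b=s\phi(h)$ is orthogonal to $a$ and $\min(1,|b|)\le\sigma$. Integrate first in $x_0$, and use the better of the two bounds in Lemma 2.1(iii):
$$
\kappa^2/4\le C\sigma^{2\nu}\min(1,\sigma/|a|)\|f\|_{\mathcal H}^2\le C\sigma^{2\nu}N^\eta\ell^{-1}\|f\|_{\mathcal H}^2 .
$$
The minimum is read as $1$ if $a=0$. Now insert (3.4) and $\lambda=\sigma^{2\nu}N^{-(2\nu+1)\eta}$. Both encoder-dependent quantities, $\sigma$ and $\ell$, cancel, and we obtain
$$
\kappa^2\le CN^{1+(2\nu+5)\eta}\varepsilon^2=CN^{-\theta}.
$$
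This is false for large $N$. ∎

Since $A$ is arbitrary, a union bound covers any list of polynomially many configurations. This proves the lower bound in Theorem 1.1. It includes tuning a fixed number of hyperparameters on polynomial-size grids, whether by cross-validation, marginal likelihood or the true test error.

### 3.2. A deterministic bound in the uniform norm

The estimates of [1] are uniform over the inputs. In that norm we can allow the centers, the encoder and the coefficients to depend on $G$ in any way. Define the relative separation of distinct encoded centers by
$$
\Lambda=\max\Big(1,\frac{|\phi(e_0)|}{\min_{i\ne j}|U_i-U_j|}\Big).
$$
It does not depend on the length scale.

**Theorem 3.4.** *Assume parts 1 and 2 of Condition 3.1. Fix $\nu>\frac12$ and $\theta>0$, and put $\beta=\nu+1+\frac1{2\nu-1}$. For $N\ge N_0(G,\nu,\theta)$, every expansion (1.5) with $x^j\in\mathbb X$ and distinct $U_j$ satisfies*
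$$
\sup_{\mathbb X}\|G-F\|\ge\Lambda^{-\beta}N^{-1/2-\theta}.
$$

*Proof.* Write $F=f\circ\phi$, $R=G-F$, $\varepsilon=\sup\|R\|$ and $a=\phi(e_0)$. We may assume $\varepsilon\le N^{-1/2}$. Then $a\neq0$, because $G$ is not constant along $e_0$. Fix a small $\eta>0$, and put
$$
\delta_0=|a|/\Lambda,\qquad\delta=\min(1,\delta_0),\qquad\ell=|a|/\delta,\qquad\lambda=\delta^{2\nu}N^{-\eta}.
$$
The centers are $\delta_0$-separated, so (2.1) holds.

We first show that $\delta_0<N^\eta$. The disjoint closed balls of radius $\delta_0/3$ about the centers cannot cover the segment $[-a,a]$. If $\delta_0\ge N^\eta$, then (2.1) and the exponential decay of $k$ give $\|F(se_0)\|=o(1)$ at an uncovered point $sa$. But $\|G(se_0)\|$ is bounded below. Hence $1\le\ell\le\Lambda N^\eta$.

Since $\Delta_{e_0/p}G(0)=(e^{-\rho_0/p}-1)^pG(0)\ne0$, Lemma 2.1(iii) gives $\|f\|_{\mathcal H}\ge C^{-1}|a|^{-\nu}$. Equivalently,
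$$
\sqrt\lambda\,\|f\|_{\mathcal H}\ge C^{-1}\ell^{-\nu}N^{-\eta/2}. \tag{3.5}
$$
Because $\nu>\frac12$, the kernel is $C^1$. Its gradient is odd, so $\sum_j\langle c_j,\partial_0F(x^j)\rangle=0$. With (1.3), this gives
$$
\rho_0\|f\|_{\mathcal H}^2=-\sum_j\langle c_j,(\rho_0+\partial_0)R(x^j)\rangle. \tag{3.6}
$$

To bound $\partial_0R(x^j)$, put
$$
\omega=(\ell N^{2\eta})^{-1/(2\nu-1)},\qquad\tau=\omega/\ell,\qquad T=(\omega\delta)^{-2}.
$$
At least one of the segments $x^j\pm[0,\tau]e_0$ lies in $\mathbb X$. Its encoded length is $\omega\delta$, so it stays at distance at least $\delta/2$ from the other centers. On this segment, consider
$$
y(s)=R(x^j+se_0)+(k-k_T)(sa)\,c_j .
$$
Then $y'(0)=\partial_0R(x^j)$. For any fixed integer $q>2\nu$, Lemma 2.1(ii) and (2.1) give
$$
\|y\|_\infty+\tau^q\|y^{(q)}\|_\infty\le C\big(\varepsilon+N^2\omega^q+(\omega\delta)^{2\nu}\|c_j\|\big).
$$
By (2.2) and (3.6),
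$$
\|f\|_{\mathcal H}^2\le C\tau^{-1}\Big[(\varepsilon+N^2\omega^q)\sqrt N\,|c|+(\omega\delta)^{2\nu}|c|^2\Big].
$$
Since $\lambda|c|^2\le\|f\|^2_{\mathcal H}$, the last term contributes at most $CN^{-\eta}\|f\|_{\mathcal H}^2$ and can be absorbed. Using (3.5), we obtain
$$
\varepsilon+N^2\omega^q\ge C^{-1}\omega\,\ell^{-\nu-1}N^{-(1+\eta)/2}.
$$
Choose $q=q(\nu,\eta)$ so large that $\omega^{q-1}\le\ell^{-\nu-1}N^{-4}$. The term $N^2\omega^q$ is then negligible, and
$$
\varepsilon\ge C^{-1}\ell^{-\beta}N^{-(1+\eta)/2-2\eta/(2\nu-1)}.
$$
Use $\ell\le\Lambda N^\eta$, with $\eta$ sufficiently small in terms of $\theta$ and $\nu$. ∎

When $\Lambda=N^{o(1)}$, uniform accuracy $\varepsilon$ thus requires $\varepsilon^{-2+o(1)}$ kernel terms, however the expansion is trained.

The theorem also applies to PCA computed from the training data. For any $\eta>0$, independent inputs are pairwise $N^{-\eta}$-separated in $L^2(\Omega)$ with probability tending to one, as their first $D>2/\eta$ coordinates show. So $\Lambda=N^{o(1)}$ in probability whenever the retained components preserve the pairwise distances up to a constant factor.

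### 3.3. A first-order barrier without symmetry

**Theorem 3.5.** *Let $G:\mathbb X\to\mathcal V$ be continuous. Suppose that $t\mapsto G(th)$, $|t|\le\frac12$, is not a polynomial for any finitely supported unit vector $h$ with $h_0=0$. Fix $\nu>0$ and $\theta\in(0,1)$. For $N\ge N_0(G,\nu,\theta)$, every configuration satisfies*
$$
\mathbb E\|G-\bar G\|_{L^1}\ge N^{-1-\theta}.
$$

*Proof.* Put $\eta=\theta/(2p+2)$, choose $D$ with $\eta(D-2)\ge3$, and use (2.3). Since $G$ is bounded, Lemma 2.3 with $J=0$ gives an $s\le1/(2p)$ for which
$$
\|\Delta_{sh}G\|_{L^1(\mathbb X_D)}\ge C^{-1}. \tag{3.7}
$$
As before, we may assume $\sigma>0$.

Suppose that the expected error is less than $\varepsilon=N^{-1-\theta}$. Draw one more point, and let $F_+$ be the estimator on all $N+1$ points, with coefficients $c$. Its leave-one-out residuals are $r_j=B(G-F^{(j)})(x^j)$, so $\mathbb E\|r_j\|\le\varepsilon$. By Markov's inequality and Lemma 2.2, some sample has $\delta$-separated centers and satisfies
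$$
\sum_j\|r_j\|\le4(N+1)\varepsilon,\qquad\|r_{N+1}\|\le4\varepsilon,\qquad\|G-\bar G\|_{L^1}\le4\varepsilon .
$$
For this sample, (2.5) and Lemma 2.1(i),(iii) give
$$
\sum_j\|c_j\|\le CN\varepsilon/\lambda,\qquad \sup_{\mathbb X_D}\|\Delta_{sh}(F_+-\bar G)\|\le C\sigma^\nu\lambda^{-1/2}\varepsilon=o(1).
$$

The set $\bigcup_j\mathcal T(x^j)$ has measure $O(N^{-2})$. Outside it, the difference $\Delta_{sh}$ of each function $k(\phi(\cdot)-U_j)$ is at most $C\delta^{2\nu}N^{\eta p}$ in absolute value. This follows from Lemma 2.1(ii) if $|\phi(h)|\le1$, and from $|k|\le1$ otherwise. On the same set, therefore,
$$
\|\Delta_{sh}F_+\|\le CN^{1+\eta(p+1)}\varepsilon=CN^{-\theta/2}.
$$
Combining these bounds with (2.4) and the boundedness of $G$ gives $\|\Delta_{sh}G\|_{L^1(\mathbb X_D)}=o(1)$. This contradicts (3.7). ∎

Since $G$ is bounded, the same exponent bounds the mean relative error, which is the loss reported in [1].

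**Example 3.6.** Let $\mathcal G^\dagger$ be the time-one map of the periodic Burgers equation with viscosity $\epsilon>0$. Take trigonometric modes and $\mathcal V=L^2(0,1)$. If $h_0=0$, then $u(h)$ has a periodic primitive $\Phi$. Writing $K_1$ for the periodic heat kernel at time one, the Cole–Hopf formula reads
$$
G(th)=-2\epsilon\,\frac{K_1'*e^{-t\Phi/(2\epsilon)}}{K_1*e^{-t\Phi/(2\epsilon)}}.
$$
This curve is analytic for $t\in\mathbb R$ and is bounded by $2\epsilon\sup|K_1'/K_1|$. Its derivative at zero is $K_1*u(h)\ne0$. It is therefore not a polynomial on any interval, and Theorem 3.5 applies.

## 4. A preconditioner that attains the bound

Let $G$ be the Darcy operator, with $\mathcal V=H_0^1(\Omega)$ or $L^2(\Omega)$. Put $s_0=e\,(\sum_i\rho_i)^{1/2}$ and define
$$
\phi(x)=s_0\big(\sqrt{\rho_i}\,x_i\big)_{i<n},\qquad f^\dagger(y)=\mathcal G^\dagger\Big(\sum_{i<n}\frac{y_i\,g_i}{s_0\sqrt{\rho_i}}\Big). \tag{4.1}
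$$
The modes are orthogonal, so $\phi$ is an encoder. It maps $\mathbb X$ into the ball of radius $M_0=s_0(\sum_i\rho_i)^{1/2}$.

### 4.1. Approximation with small RKHS norm

**Proposition 4.1.** *Fix $\nu,\theta>0$. For all large $N$ and every $n$ with $\sum_{i\ge n}\rho_i\le N^{-1/2}$, there is $f\in\mathcal H$ such that*
$$
\|f\|_{\mathcal H}^2\le N^\theta,\qquad\sup_{\mathbb X}\|G-f\circ\phi\|\le CN^{-1/2}.
$$

*Proof. Step 1: Taylor coefficients.* By Lax–Milgram, $\mathcal G^\dagger$ extends holomorphically to complex $u\in L^\infty$ with $\|\operatorname{Im}u\|_\infty<\pi/2$. It is bounded on bounded sets on which $\|\operatorname{Im}u\|_\infty\le1$. By Cauchy's estimate and polarization, its $l$th Taylor coefficient at a real point of a bounded set has multilinear norm at most $Ce^l$.

Let $A_l(z)$ be the $l$th Taylor tensor of $f^\dagger$ at $z$, where $|z|\le M_0+1$. Its Hilbert–Schmidt norm satisfies
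$$
\|A_l(z)\|_{\rm HS}^2\le Ce^{2l}\Big(\sum_i\rho_i/s_0^2\Big)^l=C, \tag{4.2}
$$
uniformly in $l$ and $n$.

*Step 2: Gaussian approximants.* Choose $\alpha_0\in(0,1]$ with $(2M_0+2)^{\alpha_0}\le e^{1/8}$, and put $\alpha_1=\min(\alpha_0\log2,\frac18)$. For large $T$, let $Q_z$ be the Taylor polynomial of $f^\dagger$ at $z$ of degree $L=\lfloor\alpha_0T\rfloor$.

Let $D$ be fixed; for large $N$ we have $n\ge D$. Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^n$, and write $y''$ for the remaining coordinates of $y$. For $t\in[T,3T]$, define
$$
f_t(y)=(t/\pi)^{D/2}\int_{z\in\mathbb R^D,\ |z|\le M_0+1}e^{-t|y-z|^2}Q_z(y)\,dz .
$$
Let $\mathcal H_t$ be the RKHS of the kernel $e^{-t|y-y'|^2}I$. By (4.2) and (A.1), the squared $\mathcal H_t$ norm of the integrand is at most $C\sum_{l\le L}l!(2t)^{-l}\le C$. Hence $\|f_t\|_{\mathcal H_t}\le CT^{D/2}$.

Now let $|y|\le M_0$. By (4.2), the quantity $e^{-t|y-z|^2}\|Q_z(y)-f^\dagger(y)\|$ is at most $C2^{-L}$ if $|y-z|\le\frac12$. Otherwise it is at most $Ce^{-T/4}(2M_0+2)^L$. The Gaussian mass outside the domain of integration is at most $Ce^{-T/2}$. Therefore
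$$
\big\|f_t(y)-e^{-t|y''|^2}f^\dagger(y)\big\|\le CT^{D/2}e^{-\alpha_1T}. \tag{4.3}
$$
The constant $C$ depends on $D$, but the exponent $\alpha_1$ does not.

*Step 3: removing the factor $e^{-t|y''|^2}$.* Choose $\eta\in(0,\frac12)$ so small that
$$
\eta':=\eta\log(2/\eta)-\log(1-\eta)<\alpha_1\min(\tfrac12,\tfrac\theta4).
$$
On $\phi(\mathbb X)$ we have $|y''|^2\le r_D:=s_0^2\sum_{i\ge D}\rho_i$. Fix $D$ so that $(2r_D)^\eta\le1/(2e)$.

For $t\in[T,T+1]$ and $r\in[0,r_D]$, the binomial series gives
$$
1=e^{-tr}\sum_{l\ge0}\binom{t+l-1}{l}(1-e^{-r})^l .
$$
Truncate it at $L'=\lceil\eta T\rceil$. The remainder is at most $(2r_D)^{L'}2^t\le2e^{-T}$. Expanding the powers turns the truncated expression into $\sum_{l\le L'}\vartheta_l(t)e^{-(t+l)r}$, where
$$
\sum_l|\vartheta_l(t)|\le\sum_{l\le L'}2^l\binom{t+l-1}l\le(2/\eta)^{L'}(1-\eta)^{-t}\le Ce^{\eta'T}.
$$
Define
$$
f=\int_T^{T+1}\sum_{l\le L'}\vartheta_l(t)f_{t+l}\,dt.
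$$
The intervals $[T+l,T+l+1]$ have disjoint interiors and lie in $[T,3T]$. So (4.3) and (A.2) give
$$
\sup_{\phi(\mathbb X)}\|f-f^\dagger\|\le CT^{D/2}e^{-\alpha_1T/2},\qquad\|f\|_{\mathcal H}^2\le CT^{D+\nu+2}e^{2\eta'T}.
$$
With $T=(2/\alpha_1)\log N$, these bounds are at most $N^{-1/2}$ and $N^\theta$, respectively. Finally, $\mathcal G^\dagger$ is Lipschitz on bounded real sets, so $\|G-f^\dagger\circ\phi\|\le C\sum_{i\ge n}\rho_i$. ∎

### 4.2. Convergence theorem

**Theorem 4.2.** *Let $G$ be the Darcy operator, and fix $\nu,\theta>0$. Use the encoder (4.1) with $\sum_{i\ge n}\rho_i\le N^{-1/2}$, the nugget $\gamma=1$, and an orthogonal projection $B$ with $\|G-BG\|_{L^2}\le N^{-1/2}$. Then, for all large $N$,*
$$
\mathbb E\|G-\bar G\|_{L^2}^2\le CN^{-1+\theta}.
$$

*Proof.* If $F$ is the estimator with $B=I$, then $\bar G=BF$ and $\|G-BF\|\le\|G-BG\|+\|G-F\|$. We may therefore take $B=I$.

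Draw $N+1$ points, and put $y_j=G(x^j)$ and $M=\mathbf S+I$. Then $M\ge I$ and $(M^{-1})_{jj}\ge1/M_{jj}=\frac12$. By (2.5) and the variational characterization of ridge regression,
$$
\sum_j\|r_j\|^2\le4|c|^2\le4\langle y,M^{-1}y\rangle=4\min_{f\in\mathcal H}\Big(\|f\|_{\mathcal H}^2+\sum_j\|y_j-f(U_j)\|^2\Big).
$$
Proposition 4.1 bounds the right side by $CN^\theta$. Each $\mathbb E\|r_j\|^2$ equals the expected squared $L^2$ error with $N$ training points. Divide by $N+1$. ∎

This completes the proof of Theorem 1.1.

**Remark 4.3.** The encoder can be taken in the pointwise form $L_Qu(X)$ of [1]. Quadrature approximates the coordinates (4.1) uniformly on the compact set $u(\mathbb X)$. Pad the resulting matrix with zero rows, and perturb it to be invertible. The function $f$ extends to the larger space with the same norm and is uniformly continuous, so Proposition 4.1 is unaffected.

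The greedy rule analyzed in [18] gives a uniform bound as well. Take $B=I$ and add, at each step, a point where the residual is largest. Each step increases $\langle y,M^{-1}y\rangle$ by at least half the squared uniform error. Hence one of the first $N$ estimators has uniform error at most $CN^{-(1-\theta)/2}$. These centers need not be separated, so this does not establish sharpness of Theorem 3.4.

## 5. Conclusions

For Darcy flow with inputs (1.1), the Matérn method of [1] can attain the root mean square rate $N^{-1/2+o(1)}$. No polynomial-size search over linear encoders, length scales and nuggets improves the exponent. This is an asymptotic statement, and it is compatible with the good performance observed in [1] at moderate sample sizes.

Several cases are not settled here. The proofs use a fixed finite $\nu$, so they say nothing about Gaussian or rational quadratic kernels. They do not treat Gaussian or thresholded input fields. Encoders fitted to the data without restriction are covered only in the uniform norm, through the separation parameter $\Lambda$. Finally, for the mean error of the Darcy operator, Theorems 3.5 and 4.2 place the optimal exponent between $1/2$ and $1$, and its value remains open.

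## Appendix A. Kernel estimates

### A.1. Proof of Lemma 2.1

(i) Let $t_0=\delta^{-2}\log(4N)\ge1$. For $t\ge t_0$, the matrix $(e^{-t|U_i-U_j|^2})_{ij}$ has unit diagonal and off-diagonal row sums at most $\frac12$. For every $t$ it is positive semidefinite. The smallest eigenvalue of the Matérn matrix is therefore at least
$$
\tfrac12\int_{t_0}^\infty m(t)\,dt\ge C^{-1}t_0^{-\nu}\ge\lambda.
$$

(ii) We have $|\partial_a^qe^{-t|U|^2}|\le C|a|^qt^{q/2}e^{-t|U|^2/2}$ and $m(t)\le Ct^{-\nu-1}$. All three bounds follow by integration in $t$.

(iii) Expanding in an orthonormal basis of $\mathcal V$ reduces the claim to scalar $f$. We may assume $b\ne0$. Restriction to a $j$-dimensional affine subspace does not increase the RKHS norm. On that subspace, the squared norm is a constant multiple of $\int(1+|\xi|^2)^{\nu+j/2}|\hat f|^2d\xi$.

On the line through $U$ in direction $b$, Cauchy–Schwarz gives
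$$
|\Delta_bf(U)|^2\le C\|f\|_{\mathcal H}^2\int_{\mathbb R}\frac{\min(1,|b||\xi|)^{2p}}{(1+\xi^2)^{\nu+1/2}}\,d\xi\le C\min(1,|b|)^{2\nu}\|f\|_{\mathcal H}^2 .
$$
On the plane through $U$ spanned by $a$ and $b$, use Plancherel along $a$ and Cauchy–Schwarz in the frequency dual to $b$:
$$
|a|\int_{\mathbb R}|\Delta_bf(U+sa)|^2ds\le C\|f\|_{\mathcal H}^2\int_{\mathbb R}\frac{\min(1,|b||\xi|)^{2p}}{(1+\xi^2)^{\nu+1}}\,d\xi\le C\min(1,|b|)^{2\nu+1}\|f\|_{\mathcal H}^2 .
$$
∎

### A.2. Gaussian spaces and their mixtures

The Gaussian kernel has the expansion
$$
e^{-t|y-y'|^2}=e^{-t|y|^2}e^{-t|y'|^2}\sum_{l\ge0}\frac{(2t)^l}{l!}(y\cdot y')^l.
$$
With translation invariance, this shows that symmetric tensors $A_l$ satisfy
$$
\Big\|e^{-t|\cdot-z|^2}\sum_lA_l\big[(\cdot-z)^{\otimes l}\big]\Big\|_{\mathcal H_t}^2=\sum_l\frac{l!}{(2t)^l}\|A_l\|_{\rm HS}^2 . \tag{A.1}
$$

Let $f=\int h_t\,dt$ with $h_t\in\mathcal H_t$. For any finite set of points $U_j$ and vectors $c_j$, Cauchy–Schwarz and (1.4) give
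$$
\Big|\sum_j\langle c_j,f(U_j)\rangle\Big|^2\le\langle c,\mathbf Sc\rangle\int\frac{\|h_t\|_{\mathcal H_t}^2}{m(t)}\,dt .
$$
By the dual characterization of the RKHS norm,
$$
\|f\|_{\mathcal H}^2\le\int\frac{\|h_t\|_{\mathcal H_t}^2}{m(t)}\,dt. \tag{A.2}
$$
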